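\documentclass[11pt,a4paper]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\aggr}{\mathrm{aggr}}
\newcommand{\SUM}{\textnormal{\textsc{Sum}}}
\newcommand{\MAX}{\textnormal{\textsc{Max}}}
\newcommand{\POASUM}{\textnormal{\textsc{PoA}}^{\SUM}}
\newcommand{\POAMAX}{\textnormal{\textsc{PoA}}^{\MAX}}
\newcommand{\ee}{\vec{e}}
\newcommand{\zz}{\vec{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Short Proofs of the Price of Anarchy Bounds\\ for Preference Games with Local Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fanelli and Fotakis bounded the price of anarchy of preference games with local aggregation, for the total and for the maximum cost, in terms of social impact, stretch and boundary. We obtain both bounds from a single four-step inequality, which compares the equilibrium cost of an agent with the costs that she and her neighbors incur in any other state. Like the original proofs, ours needs the triangle inequality on the strategy space. We show that the bounds can fail for a $\rho$-approximate metric, and that they then hold up to a factor $\rho$. For self-confidence above $1/2$, we also derive their lower bound on the boundary of the $k$-approval voting game from the Euclidean triangle inequality, in place of a convex program.
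\end{abstract}

\section{Introduction}
\label{sec:intro}

Game-theoretic models of opinion formation describe agents who trade off their own views against agreement with their social neighbors. They descend from the averaging processes of \cite{Degroot,Friedkin}, and include the continuous games of \cite{BindelKO15} and the discrete games of \cite{ChierichettiKO18,FerraioliGV16}. In the \emph{preference games with local aggregation} of Fanelli and Fotakis \cite{FF20}, an agent sees only one strategy that summarizes her neighborhood. The main result of \cite{FF20} limits the inefficiency of equilibria when agents give more weight to their own views than to this summary.

\medskip\noindent{\bf Motivation.}
The proof in \cite{FF20} treats the two social objectives separately. For the total cost, it estimates the equilibrium from above and the optimum from below by sums over the agents on which the two states differ, and then compares the sums. The lower estimate invokes a structural lemma, which rests on a characterization of equilibria by dominant strategies. For the maximum cost, a second argument distinguishes cases and selects an extremal agent. The application to approval voting requires, in addition, solving a convex program and verifying its KKT conditions. Our aim is to reach the same bounds without these steps.

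\medskip\noindent{\bf Preference Games with Local Aggregation: The Model.}
There are $n\ge2$ agents, who choose from a strategy space $Z$ with $|Z|\ge2$. This space lies in a universe $U$ equipped with a distance function $d$. Agent $i$ has a preferred strategy $s_i\in U$, and gives weight $w_{ij}\ge0$ to agent $j$, where $w_{ii}=0$ and $\sum_j w_{ij}=1$. In a \emph{state} $\zz=(z_1,\dots,z_n)\in Z^n$, she observes an aggregate $\aggr_i(\zz_{-i})\in Z$ of the other agents' strategies and pays
\[
 c_i(\zz)=\alpha\, d(z_i,s_i)+(1-\alpha)\, d\big(z_i,\aggr_i(\zz_{-i})\big),
\]
where $\alpha\in(0,1]$ is the common \emph{self-confidence}. Three parameters, defined in Section~\ref{sec:model}, enter the analysis: the social impact $\delta$, the stretch $\tau$ and the boundary $\beta$.

\medskip\noindent{\bf Contribution.}
Suppose that $d$ satisfies the triangle inequality on $Z$. Suppose also that $\beta>0$ and $\tau<\infty$, since otherwise the bounds say nothing, and put
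\begin{equation}\label{eq:lambda}
 \lambda=\frac{1-\alpha}{\alpha}\cdot\frac{\tau}{\beta}\,.
\end{equation}
In Section~\ref{sec:poa} we prove that $c_i(\ee)\le c_i(\zz)+\lambda\sum_j w_{ij}c_j(\zz)$ for every agent $i$, equilibrium $\ee$ and state $\zz$ (Theorem~\ref{thm:main}). Summing over $i$ bounds the price of anarchy by $1+\lambda\delta$ for the total cost, and maximizing over $i$ bounds it by $1+\lambda$ for the maximum cost. These are Theorems~3 and~4 of \cite{FF20}. The proof uses the equilibrium condition, the triangle inequality, the stretch and the boundary once each. It needs no structural information about equilibria or optima, no triangle inequality outside $Z$, and not even the hypothesis $\alpha>1/2$ under which the bounds were stated.

The hypothesis on $Z$ deserves a comment. The standing assumption of \cite{FF20} is only that $d$ is a $\rho$-approximate metric, but the proof of Lemma~3 there uses the exact triangle inequality on $Z$, as its authors note. This cannot be avoided: both bounds fail in a two-agent game with a $2$-approximate metric (Proposition~\ref{prop:counter}). For a $\rho$-approximate metric, our proof gives both bounds multiplied by $\rho$ (Proposition~\ref{prop:rho}).

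In Section~\ref{sec:boundary} we show that $\beta\ge\big(\frac{2\alpha-1}{2\alpha}\big)^p$ when $\alpha>1/2$, $d$ is a metric on $Z$, and $d$ is the $p$-th power of a metric on $U$ with $p\in\{1,2\}$ (Theorem~\ref{thm:boundary}). The case $p=1$ is Theorem~5 of \cite{FF20}. The case $p=2$ contains their Theorem~6 on $k$-approval voting, as we explain in Section~\ref{sec:voting}. The resulting price of anarchy bounds are attained for $\tau=1$ and every integer $\delta\ge1$ (Proposition~\ref{prop:tight}).

\medskip\noindent{\bf Other Related Work.}
The closest work is \cite{FF20}, and we know of no other proof of its bounds. We use none of its results, but we do use its ideas. The first three steps of our main inequality are those of its Lemma~3, and comparing displacement with innate cost is the purpose for which it introduced the boundary. What we change is that each neighbor's displacement is charged directly to that neighbor's cost, \emph{before} a social objective is chosen. Likewise, Theorem~\ref{thm:boundary} adapts the argument of \cite[Theorem~5]{FF20}; the new point is to run it with $\sqrt d$ when $d$ is a squared metric.

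Testing an equilibrium against each agent's strategy in a reference state is the pattern of Roughgarden's smoothness arguments \cite{Roughgarden15}. Price of anarchy bounds for opinion games with other cost functions appear in \cite{BindelKO15,CKV17,BFV22,BHJ25}.

\section{Notation, Definitions and Preliminaries}
\label{sec:model}

The function $d:U\times U\to\mathbb{R}_{\ge0}$ is symmetric and satisfies $d(x,x)=0$. Given $\rho\ge1$, it is a \emph{$\rho$-approximate metric on} $X\subseteq U$ if $d(x,y)\le\rho\,(d(x,u)+d(u,y))$ for all $x,y,u\in X$. When $\rho=1$, we call it a \emph{metric on} $X$. We write $[\zz_{-i},x]$ for the state in which agent $i$ plays $x$ and the others play as in $\zz$.

\medskip\noindent{\bf Aggregation Functions.}
As in \cite{FF20}, aggregation is \emph{feasible}, which means two things. First, $\aggr_i(\zz_{-i})=x$ if all agents other than $i$ play $x$. Second, $\aggr_i(\zz_{-i})=\aggr_i(\vec y_{-i})$ if $\sum_j w_{ij}d(z_j,y_j)=0$. Together, these force distinct strategies in $Z$ to have positive distance.

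\medskip\noindent{\bf Equilibria and Price of Anarchy.}
A state $\ee$ is a (pure Nash) \emph{equilibrium} if $c_i(\ee)\le c_i([\ee_{-i},x])$ for all $i$ and all $x\in Z$. We consider games whose set $E$ of equilibria is nonempty. The social objectives are $\SUM(\zz)=\sum_i c_i(\zz)$ and $\MAX(\zz)=\max_i c_i(\zz)$. The \emph{price of anarchy}, $\POASUM$ or $\POAMAX$, is the supremum over $E$ of the objective divided by its optimal value. If some state has value $0$, it is defined to be $1$ when $E$ is the set of optimal states, and $+\infty$ otherwise.

\medskip\noindent{\bf Social Impact, Stretch and Boundary.}
The \emph{social impact} is $\delta=\max_j\sum_i w_{ij}$. The \emph{stretch} is the least $\tau\ge1$ (or $\infty$, if there is none) such that
\begin{equation}\label{eq:stretch}
 d\big(\aggr_i(\zz_{-i}),\aggr_i(\ee_{-i})\big)\le\tau\sum_j w_{ij}\,d(z_j,e_j)
 \qquad\text{for all } i,\ \ee\in E,\ \zz\in Z^n.
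\end{equation}
The \emph{boundary} is the greatest $\beta\ge0$ such that
\begin{equation}\label{eq:boundary}
 \beta\, d(x,e_j)\le d(x,s_j)
 \qquad\text{for all } j,\ \ee\in E,\ x\in Z.
\end{equation}
These are the parameters of \cite{FF20}, with the defining ratios written as inequalities.

\section{Price of Anarchy}
\label{sec:poa}

\noindent{\bf Exact Metrics.}
An agent who is displaced from her equilibrium strategy disturbs the aggregates of others. By \eqref{eq:boundary}, her own cost is at least $\alpha\beta$ times her displacement, so it can pay for the disturbance.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$, let $d$ be a metric on $Z$, and let $\beta>0$ and $\tau<\infty$. With $\lambda$ as in \eqref{eq:lambda}, every agent $i$, equilibrium $\ee$ and state $\zz$ satisfy
\begin{equation}\label{eq:main}
 c_i(\ee)\le c_i(\zz)+\lambda\sum_j w_{ij}\,c_j(\zz).
\end{equation}
Consequently,
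\[
 \POASUM\le1+\frac{1-\alpha}{\alpha}\,\frac{\delta\tau}{\beta}
 \qquad\text{and}\qquad
 \POAMAX\le1+\frac{1-\alpha}{\alpha}\,\frac{\tau}{\beta}\,.
\]
\end{theorem}

\begin{proof}
We have
\begin{align*}
 c_i(\ee)&\le \alpha\, d(z_i,s_i)+(1-\alpha)\,d\big(z_i,\aggr_i(\ee_{-i})\big)\\
 &\le c_i(\zz)+(1-\alpha)\,d\big(\aggr_i(\zz_{-i}),\aggr_i(\ee_{-i})\big)\\
 &\le c_i(\zz)+(1-\alpha)\,\tau\sum_j w_{ij}\,d(z_j,e_j)\\
 &\le c_i(\zz)+\lambda\sum_j w_{ij}\,c_j(\zz),
\end{align*}
where the four steps use, in order, the equilibrium condition, the triangle inequality on $Z$, inequality \eqref{eq:stretch}, and $\alpha\beta\,d(z_j,e_j)\le\alpha\,d(z_j,s_j)\le c_j(\zz)$, which comes from \eqref{eq:boundary}.

The columns of $(w_{ij})$ sum to at most $\delta$ and its rows sum to $1$. Hence summing and maximizing over $i$ give $\SUM(\ee)\le(1+\lambda\delta)\,\SUM(\zz)$ and $\MAX(\ee)\le(1+\lambda)\,\MAX(\zz)$ for every $\zz$, as required. (If the optimum is $0$, these inequalities make every equilibrium optimal. Conversely, a state of value $0$ is an equilibrium, so the price of anarchy is $1$.)
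\end{proof}

The proof applies \eqref{eq:stretch} only to the two states being compared. So the price of anarchy bounds also hold for the variant of the stretch in \cite{FF20} in which $\zz$ ranges over optimal states only.

\medskip\noindent{\bf Approximate Metrics.}
The triangle inequality was used in one step, and it is easy to see what relaxing it costs.

\begin{proposition}\label{prop:rho}
If, in Theorem~\ref{thm:main}, $d$ is only a $\rho$-approximate metric on $Z$, then $\POASUM\le\rho(1+\lambda\delta)$ and $\POAMAX\le\rho(1+\lambda)$.
\end{proposition}

\begin{proof}
The second step of the chain holds once its right-hand side is multiplied by $\rho\ge1$. The rest of the proof carries this factor along.
\end{proof}

The factor cannot simply be omitted, even when $\alpha>1/2$.

\begin{proposition}\label{prop:counter}
There is a game with a $2$-approximate metric, $\alpha=6/7$ and $\delta=\tau=\beta=1$, in which $\POASUM$ and $\POAMAX$ are both at least $9/7$, whereas $1+\lambda\delta=1+\lambda=7/6$.
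\end{proposition}

\begin{proof}
Let $U=Z=\{0,1,2,3\}$ and $d(x,y)=(x-y)^2$. There are two agents, with $s_1=0$ and $s_2=3$. The aggregate of each is the strategy of the other, so $\delta=\tau=1$. For $x\ge1$ and $y\le3$ we have $c_1(x,y)-c_1(0,y)=x(7x-2y)/7>0$. Thus $0$ is strictly dominant for agent~$1$ and, symmetrically, $3$ is strictly dominant for agent~$2$. The only equilibrium is $(s_1,s_2)$, which gives $\beta=1$. Each agent pays $9/7$ there, and pays $1$ in the state $(1,2)$.
\end{proof}

\section{Bounds on the Boundary}
\label{sec:boundary}

We now bound $\beta$ in terms of $\alpha$. Metrics and squared metrics can be treated together, thanks to the identity
\begin{equation}\label{eq:identity}
 (1-r)^p-r^p=1-2r\qquad\text{for }p\in\{1,2\}.
\end{equation}
Throughout this section, $t=\frac{2\alpha-1}{2\alpha}$. Equivalently, $\alpha(1-2t)=1-\alpha$.

\begin{theorem}\label{thm:boundary}
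Let $\alpha>1/2$ and let $d$ be a metric on $Z$. If $d=q^p$, where $q$ is a metric on $U$ and $p\in\{1,2\}$, then $\beta\ge t^p$.
\end{theorem}

\begin{proof}
Fix an agent $i$, an equilibrium $\ee$ and $x\in Z$ with $L=q(x,e_i)>0$. Write $q(x,s_i)=rL$. We must show that $r\ge t$, so we may assume $r\le1$. The triangle inequality for $q$ gives $q(e_i,s_i)\ge(1-r)L\ge0$. With $a=\aggr_i(\ee_{-i})\in Z$, we obtain
\[
 \alpha(1-2r)L^p\le\alpha\big(d(e_i,s_i)-d(x,s_i)\big)
 \le(1-\alpha)\big(d(x,a)-d(e_i,a)\big)\le(1-\alpha)L^p,
\]
by \eqref{eq:identity}, the equilibrium condition and the triangle inequality for $d$ on $Z$, respectively. Hence $r\ge t$.
\end{proof}

By \eqref{eq:identity}, $\frac{1-\alpha}{\alpha t^p}=\big(\frac{1-t}{t}\big)^p-1=(2\alpha-1)^{-p}-1$. So Theorems~\ref{thm:main} and~\ref{thm:boundary} combine as follows.

\begin{corollary}\label{cor:explicit}
Under the hypotheses of Theorem~\ref{thm:boundary}, if $\tau<\infty$, then
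\[
 \POASUM\le1+\delta\tau\big((2\alpha-1)^{-p}-1\big)
 \qquad\text{and}\qquad
 \POAMAX\le1+\tau\big((2\alpha-1)^{-p}-1\big).
\]
\end{corollary}

\begin{proposition}\label{prop:tight}
For every $\alpha\in(1/2,1)$, $p\in\{1,2\}$ and integer $\delta\ge1$, some game with social impact $\delta$ and $\tau=1$ satisfies the hypotheses of Corollary~\ref{cor:explicit} and attains both of its bounds.
\end{proposition}

\begin{proof}
Let $U=[0,1]$, $Z=\{0,1\}$, $d(x,y)=|x-y|^p$ and $n=2\delta$. Each agent \emph{follows} one other agent: she gives that agent weight $1$ and takes that agent's strategy as her aggregate. Thus $\tau=1$. Agents $1$ and $2$ prefer $t$ and follow each other. Each of them has $\delta-1$ further followers, who prefer $0$.

Let agents $1$ and $2$ play $1$, and let the rest play $0$. Agents $1$ and $2$ each pay $\alpha(1-t)^p=\alpha t^p+1-\alpha$, which is also what they would pay after deviating. Every other agent pays $1-\alpha$, and would pay $\alpha$ after deviating. So this state is an equilibrium. If instead everybody plays $0$, then agents $1$ and $2$ each pay $\alpha t^p$ and the rest pay nothing. The ratio between the two states is $1+\delta\frac{1-\alpha}{\alpha t^p}$ for $\SUM$ and $1+\frac{1-\alpha}{\alpha t^p}$ for $\MAX$.
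\end{proof}

\section{$k$-Approval Voting Game}
\label{sec:voting}

In the $k$-approval voting game of \cite{FF20}, with $m>k\ge1$ candidates, $U$ consists of the vectors in $[0,1]^m$ whose coordinates sum to $k$, and $Z=U\cap\{0,1\}^m$. The distance is $d(u,v)=\|u-v\|_2^2$. The aggregate of agent $i$ is a Fr\'echet median, that is, a minimizer of $\sum_j w_{ij}d(y,z_j)$ over $y\in Z$, with ties broken by a fixed order.

\begin{corollary}\label{cor:voting}
In the $k$-approval voting game with $\alpha>1/2$, we have $\beta\ge\big(\frac{2\alpha-1}{2\alpha}\big)^2$, and the bounds of Corollary~\ref{cor:explicit} hold with $p=2$.
\end{corollary}

\begin{proof}
On $U$, the function $d$ is the square of the Euclidean metric, and on $Z$ it is the Hamming metric. So Theorem~\ref{thm:boundary} applies with $p=2$. The stretch is finite because $Z$ is finite and the aggregation is feasible.
\end{proof}

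\end{document}
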